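# Incremental PCA on a Randomly Ordered Gram Matrix: A Fourth-Power Law Between Eigenvalue Ratio and Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—Incremental kernel principal component analysis (PCA) receives an $n\times n$ Gram matrix one bordering row and column at a time. Zhao, Yuen, and Kwok bounded the error of one truncated update in terms of the first discarded eigenvalue. We ask how much memory is needed to keep an error of that order through a whole stream of samples in uniformly random order. For the leading component, we find the answer up to constants in the exponent. If $\lambda_1\ge\rho\lambda_2$, with $\rho$ above an absolute constant, then $O(n^2e^{-c\rho^4}+n\log^2n)$ stored numbers suffice, with quasipolynomial computation. Every algorithm that sees the data only by reading each border once needs $n^2e^{-C\rho^4}-n$ bits. The critical ratio for nearly linear memory is therefore of order $(\log n)^{1/4}$. For $k$ components, we give an algorithm with $O(nk)$ memory and $O(nk)$ amortized operations per sample. Its spectral error is $O(\varepsilon)$ when the matrix is within $\varepsilon$ of a positive semidefinite rank-$k$ matrix plus an unknown shift, the $k$ signal eigenvalues exceed $C(k\log n)^{1/4}\varepsilon$, and the signal is not concentrated on a few samples. The upper bounds hold with probability $9/10$ in exact arithmetic.**

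***Index Terms*—Error analysis, incremental principal component analysis, kernel methods, low-rank-plus-shift structure, memory lower bounds.**

## I. Introduction

When samples have very high dimension, PCA is computed from their Gram matrix $K$. This is done both for eigenfaces [3] and for kernel PCA (KPCA) [4]. A new sample adds one row and one column to $K$. An incremental PCA (IPCA) method absorbs this border into a small model, so that the $n^2$ entries need not be stored.

Zhao, Yuen, and Kwok [1] built such a method on the updating scheme of Zha and Simon [2]. They showed that truncating the old block is harmless when $K$ is a low-rank matrix plus a multiple of the identity. Otherwise, they bounded the eigenvector error to first order in the largest discarded eigenvalue. That bound covers one update, whereas a growing system makes many. Related bordering schemes appear in [5] and [6]. We ask when *any* method can keep the one-update level of error through the entire stream.

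Known guarantees for whole streams fall into two groups. The first consists of sketching methods [7], [8]. With $\ell$ stored vectors, their error is of order $\sum_{i>k}\lambda_i/\ell$ or $(\sum_{i>k}\lambda_i^2/\ell)^{1/2}$. For a flat tail and $\lambda_1/\lambda_2=\rho$, these bounds call for memory of order at least $n^2/\rho^2$. The streaming KPCA method of [9] has an additive error proportional to $n$.

The second group consists of iterative methods. They read the $d$-dimensional samples themselves and do not see inner products with all earlier samples. Price and Xun [10] find the leading component in nearly linear memory, in any order, at a ratio of order $\log n\log d$. For random order, Kacham and Woodruff [11] lower this to $\log d$. They reach a constant ratio when few samples have large norm. Samples of equal norm fail that condition unless $n$ is well above $d$, which is not the regime of [1].

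We prove three results for borders arriving in uniformly random order. This includes independent, identically distributed samples.

1. An algorithm with $O(nk)$ memory attains error $O(\varepsilon)$, where $\varepsilon$ bounds the spectral distance to a rank-$k$-plus-shift matrix. It needs signal eigenvalues above $C(k\log n)^{1/4}\varepsilon$ and a mild spread condition (Theorem 1).
2. For $k=1$ and any ratio $\rho\ge C$, memory $O(n^2e^{-c\rho^4}+n\log^2n)$ gives error $O(\lambda_2)$. The spread condition is removed at the price of one quasipolynomial-time step (Theorem 2).
3. Every algorithm in the border model needs $n^2e^{-C\rho^4}-n$ bits to achieve even constant correlation with the leading eigenvector (Theorem 3 and its corollary).

Thus the required memory falls from almost quadratic to almost linear as $\rho$ passes through the order $(\log n)^{1/4}$.

Several ingredients are borrowed. Power iteration on disjoint parts of a stream is used in [11]–[13], and the final reconstruction is a Nyström approximation [14], [15]. Communication arguments give lower bounds for estimation in [16] and [17], the former through strong data processing. Transport couplings are used to compare entropies in [18]. What we add is an iteration through off-diagonal blocks that yields the fourth power, and an information recursion showing that no higher power is possible.

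Section II fixes the model and recalls the tools. Sections III and IV give the algorithm and its analysis. Section V determines the memory requirement, and Section VI concludes.

## II. Brief Review on Gram Matrix Updating and Probabilistic Tools

We write $\|\cdot\|$ for the spectral norm, $\sigma_k$ for the $k$th largest singular value, and $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $K$. Sets used as subscripts select rows and columns, and restricted vectors are padded with zeros when needed. The letters $c,C$ denote positive absolute constants that may change from line to line.

### A. The Border Model

A fixed set of $n$ samples is put in uniformly random order. At time $t$, the algorithm receives $K_{t1},\ldots,K_{tt}$ and updates its state. Its output is computed from the final state, and it has no other access to the data. Memory means the size of the state, excluding the training samples that the kernel evaluator uses to produce the borders.

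As in [7], upper bounds count real numbers in exact arithmetic, and lower bounds count bits. The lower bounds allow randomization and unlimited computation.

### B. Low-Rank-Plus-Shift Structure

We consider decompositions
$$K=\mu I+V\Lambda V^{\mathrm T}+N,\qquad \|N\|\le\varepsilon,\qquad \Lambda\succeq\omega I, \tag{1}$$
where $V\in\mathbb R^{n\times k}$ has orthonormal columns and $\omega>0$. The structure in [1] and [2] is the case $\varepsilon=0$. Every Gram matrix of rank at least $k$ satisfies (1) with $\mu=0$, $\omega=\lambda_k$, and $\varepsilon=\lambda_{k+1}$.

Let $\nu=c_0/(k\ln n)$, where $c_0$ is a small absolute constant, and let $L=\{t:\|V_t\|^2\le\nu\}$. We call $V$ *spread* if
$$V_L^{\mathrm T}V_L\succeq I/2. \tag{2}$$
For comparison, the average of $\|V_t\|^2$ is $k/n$. Taking traces in (2) gives $n\ge k^2\ln n/(2c_0)$.

### C. Known Facts

Let $\mathrm{KL}$ denote relative entropy, $\mathcal I$ mutual information, and $\gamma$ a standard Gaussian law.

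*F1 (matrix Chernoff bound [19]).* Sample uniformly without replacement from a family of positive semidefinite $k\times k$ matrices of norm at most $r$. If the expected sum is $\succeq aI$, then the sum is $\succeq aI/2$ except with probability $ke^{-a/(8r)}$.

*F2 (Gaussian matrices [15], [20]).* Let $G$ be a standard Gaussian $a\times b$ matrix. Then $\|G\|\le\sqrt a+\sqrt b+t$ except with probability $e^{-t^2/2}$, and $\|GG^{\mathrm T}-bI\|\le C(\sqrt{ab}+a)$ except with probability $2e^{-a}$. If $b\ge a+2$, then $\mathbb E(GG^{\mathrm T})^{-1}=I/(b-a-1)$. If $b=4a$, then $\mathbb E\sigma_a(G)^{-2}\le C/a$.

*F3 (Talagrand's inequality [21]).* Any law $\pi$ can be coupled with $\gamma$ at mean squared distance at most $2\,\mathrm{KL}(\pi\|\gamma)$.

*F4 (strong data processing).* If $y$ and $g$ are standard Gaussian vectors and $g$ is independent of $(y,M)$, then $\mathcal I(M;ay+g)\le\frac{a^2}{1+a^2}\mathcal I(M;y)$. This is entropy decay along the Ornstein–Uhlenbeck semigroup [22].

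*F5 (Gibbs variational inequality [22]).* We have $\mathbb E_\pi f\le\mathrm{KL}(\pi\|\pi')+\ln\mathbb E_{\pi'}e^f$. In particular, let $g$ be centered Gaussian with covariance $\preceq I$, and let $H$ be a function of $M$ with rank at most $q$ and norm at most one. Taking $f=\|Hg\|^2/4$ gives
$$\mathbb E\|Hg\|^2\le4\,\mathcal I(g;M)+2q. \tag{3}$$

## III. Proposed IPCA Algorithm

Fix an integer $p$, and suppose that $3p\le n\le6p$. Split the stream into a pilot set $P$ of $p$ samples, blocks $B_0,\ldots,B_J$ of size $b=\lfloor p/(J+1)\rfloor$, and the remainder $Q$. Then $|Q|\ge n/3\ge p$. The matrices $A_j=K_{B_jP}$ arrive row by row and do not involve the shift.

The idea is as follows. Multiplication by $A_j^{\mathrm T}A_j$ scales the signal by about $\omega^2/J$. A random block sees only a $1/J$ fraction of the squared length of a fixed vector, so the noise is scaled by about $\varepsilon^2/\sqrt J$. Each block therefore gains a constant factor as long as $J$ is a small multiple of $(\omega/\varepsilon)^4$.

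Some blocks will be atypical and may cancel the signal. For this reason, the old iterate is mixed with the new one at random. Below, $\ell=4k$, and the $\Gamma_j$ are independent, uniformly distributed matrices with orthonormal columns.

*Algorithm 1—Border-Iteration IPCA:* Given $k$ and $p$, put $J=\lceil\ln p\rceil$.

1. Let $\hat\mu$ be the smallest eigenvalue of the Gram matrix of the first $k+1$ samples.
2. Accumulate $Y_0=A_0^{\mathrm T}\Gamma_0$, where $\Gamma_0$ is $b\times\ell$.
3. For $j=1,\ldots,J$, accumulate $F_j=A_jY_{j-1}$ and $A_j^{\mathrm T}F_j$. With $O_j=F_j((F_j^{\mathrm T}F_j)^+)^{1/2}$ and $\Gamma_j$ of size $2\ell\times\ell$, set
$$Y_j=[\,Y_{j-1},\ A_j^{\mathrm T}O_j\,]\,\Gamma_j .$$
4. Let $F$ have row $K_{tP}Y_J$ for $t\in Q$, and zero rows elsewhere. Maintain $F$ and $KF$ as the borders arrive.
5. At a query, let $X$ be an orthonormal basis of the range of $F$, and put $H=K-\hat\mu I$. Let $X_k$ be $X$ times the $k$ leading eigenvectors of $X^{\mathrm T}HX$ (all of them, if there are fewer). Return, in factored form,
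$$\tilde K=\hat\mu I+HX_k(X_k^{\mathrm T}HX_k)^+X_k^{\mathrm T}H. \tag{4}$$

Step 4 is possible by symmetry. When sample $t$ arrives, add $K_{it}F_t$ to row $i$ of $KF$ for each $i<t$, and append the row $\sum_{i\le t}K_{ti}F_i$.

If $n$ is unknown, run one copy for each power of two $p$ with $b\ge\ell$, from time $p+1$ to time $6p$. The copies share $\hat\mu$, and at most three are active at once.

## IV. Analysis of the Proposed Algorithm

### A. Error Bound

*Theorem 1:* There are absolute constants $c_0,C_0,C$ with the following property. Suppose that $K$ satisfies (1), $V$ is spread, and
$$\omega\ge C_0(k\ln n)^{1/4}\varepsilon .$$
If the samples arrive in uniformly random order, then with probability at least $9/10$,
$$\|K-\tilde K\|\le C\varepsilon .$$
On this event, the sine of the largest angle between the leading $k$-dimensional eigenspaces of $K$ and $\tilde K$ is at most $C\varepsilon/\omega$. The algorithm is not given $\mu$, $\omega$, or $\varepsilon$.

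We first prepare three lemmas. The algorithm commutes with scaling, so we take $\varepsilon=1$. The case $\varepsilon=0$ follows by letting $\varepsilon\downarrow0$. For later use, the lemmas allow any $J$ with $1\le J\le\ln n$ and $\omega\ge C_0(kJ)^{1/4}$. For small $c_0$, condition (2) gives $b\ge\ell$ and $b\ge n/(24J)$.

Index rows by sample identity, so that $P$, $B_j$, and $Q$ are random sets. By F1 and (2), each of the events
$$\mathcal P=\{\sigma_k(V_P)\ge1/5\},\qquad\mathcal Q=\{\sigma_k(V_{L\cap Q})^2\ge1/12\}$$
has probability at least $0.99$. We condition on a set $P$ satisfying $\mathcal P$.

Let $\hat V$ be an orthonormal basis of the range of $V_P$. Put $A=K_{P^cP}$, $U=A\hat V$, and $E=A(I-\hat V\hat V^{\mathrm T})$. Then
$$A=U\hat V^{\mathrm T}+E,\qquad E\hat V=0,\qquad\|E\|\le1 .$$
With $S=\Lambda V_P^{\mathrm T}\hat V$ and $\Xi=N_{P^cP}\hat VS^{-1}$, we also have
$$U=(V_{P^c}+\Xi)S,\qquad\|S^{-1}\|\le5/\omega,\qquad\|\Xi\|\le5/\omega. \tag{5}$$
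We write $U_j$ and $E_j$ for the rows in $B_j$.

*Lemma 1:* Suppose that $\mathcal Q$ holds and that the range of $Y_J$ contains the columns of a matrix $Y^*$ with
$$\hat V^{\mathrm T}Y^*=I,\qquad\|EY^*\|\le\omega/200. \tag{6}$$
Then $\sigma_k(V^{\mathrm T}X)\ge1/48$.

*Proof:* The range of $X$ contains the columns of
$$A_QY^*S^{-1}=V_Q+\Xi_Q+E_QY^*S^{-1}.$$
This matrix is within $5/\omega+1/40\le1/24$ of $V_Q$, so its norm is at most $2$. Since $V_Q^{\mathrm T}V_Q\succeq I/12$, its product with $V^{\mathrm T}$ has smallest singular value at least $1/24$. ∎

*Lemma 2:* Let $H=V\Lambda V^{\mathrm T}+N'$ be symmetric, with $\|N'\|\le2$. Let $X$ have orthonormal columns, with $\sigma_k(V^{\mathrm T}X)\ge a$ and $\omega\ge16/a^2$. Define $X_k$ as in Step 5. Then $X_k^{\mathrm T}HX_k\succ0$ and
$$\|H-HX_k(X_k^{\mathrm T}HX_k)^{-1}X_k^{\mathrm T}H\|\le21/a^2.$$

The proof is in the Appendix.

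To obtain (6), we use a reference iteration that starts at the signal and skips unsuitable blocks. Visit the blocks in any fixed order. The *pool* consists of $Q$ and all blocks not yet visited. Given the visited blocks, the next block is a uniform $b$-subset of the pool, which has at least $p$ elements. Hence, for any matrix $T$ determined by the visited blocks,
$$\mathbb E\big[\|E_jT\|_{\mathrm F}^2\,\big|\,\text{visited blocks}\big]\le\|ET\|_{\mathrm F}^2/J. \tag{7}$$

Put $\eta=\omega/(140\sqrt J)$ and $\kappa=16\sqrt{k/J}/\eta^2$. Start from $Z=\hat V$. Call block $j$ *good* if
$$\sigma_k(U_j)\ge\eta\quad\text{and}\quad\|E_jZ\|\le\eta/2 .$$
At a good block, define
$$W_j=A_jZ,\qquad D_j=U_j^{\mathrm T}W_j,\qquad R_j=W_jD_j^{-1},$$
and replace $Z$ by $A_j^{\mathrm T}R_j$. At any other block, leave $Z$ unchanged.

*Lemma 3:* Fix $\delta\in(0,1/100]$. If $c_0$ is small enough and $C_0$ is large enough in terms of $\delta$, then $\kappa\le\delta$ and the following hold.

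(a) At all times, $\hat V^{\mathrm T}Z=I$ and $\|EZ\|\le3/\eta$. At a good block, $U_j^{\mathrm T}R_j=I$ and
$$\|D_j^{-1}\|\le2/\eta^2,\qquad\|U_jD_j^{-\mathrm T}\|\le2/\eta,\qquad\|I-R_jU_j^{\mathrm T}\|\le4 .$$

(b) There are indicators $\beta_j$, adapted to the visiting order, with conditional means at most $\delta$. On $\mathcal Q$, we have $\beta_j=1$ exactly when block $j$ is not good.

*Proof:* The bound on $\kappa=16\cdot140^2\sqrt{kJ}/\omega^2$ is immediate.

For (a), argue by induction. At a good block, write $U_j=OT$, with orthonormal columns in $O$ and $\|T^{-1}\|\le1/\eta$. Then $W_j=(O+\Delta)T$ with $\|\Delta\|\le1/2$. Consequently,
$$D_j=T^{\mathrm T}(I+O^{\mathrm T}\Delta)T,\qquad R_j=(O+\Delta)(I+O^{\mathrm T}\Delta)^{-1}T^{-\mathrm T}.$$
These formulas give the three bounds, and also $\|R_j\|\le3/\eta$. The new value of $Z$ is $\hat V+E_j^{\mathrm T}R_j$, which completes the induction.

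For (b), let $L'=\{t\in L\setminus P:\|\Xi_t\|^2\le\sqrt k\,\nu\}$. By (5), $\|\Xi\|_{\mathrm F}^2\le25k/\omega^2$. Hence at most $25\sqrt k/(\omega^2\nu)$ rows of $L\setminus P$ are excluded, and their total squared norm in $V$ is at most $25\sqrt k/\omega^2$.

Call a pool *rich* if its rows of $V+\Xi$ that lie in $L'$ form a matrix with $\sigma_k\ge1/4$. On $\mathcal Q$, every pool is rich, because
$$12^{-1/2}-5k^{1/4}/\omega-5/\omega\ge1/4 .$$
Let $\beta_j$ indicate that the current pool is rich and block $j$ is not good.

Rows of $V+\Xi$ in $L'$ have squared norm at most $4\sqrt k\,\nu$. In a rich pool, those that fall in $B_j$ have expected Gram matrix $\succeq I/(384J)$. By F1 and (5), $\sigma_k(U_j)\ge\eta$ except with probability $k\exp(-c\sqrt k/c_0)\le\delta/2$. By (7) and Markov's inequality, the second condition for goodness fails with probability at most $36k/(\eta^4J)\le\kappa^2\le\delta/2$. ∎

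*Proof of Theorem 1:* Run the reference iteration *backward* through the blocks. Let $Z_j$ be its value when block $j$ is visited, so that $Z_J=\hat V$. We track
$$\tau_j=1/\sigma_k(Z_j^{\mathrm T}Y_j),$$
the least norm of a right inverse of $Z_j^{\mathrm T}Y_j$.

The blocks are disjoint, so induction gives $Y_j=A^{\mathrm T}T_j$ with $\|T_j\|\le1$. Thus $\|EY_j\|=\|EE^{\mathrm T}T_j\|\le1$. By (7) in the forward order, the variables
$$\chi_j=\sqrt{J/(4k)}\,\|E_jY_{j-1}\|$$
have conditional mean at most one, given the earlier blocks and all the mixing matrices.

*Effect of mixing.* Let $M$ be a fixed $k\times d$ matrix, and let the $k$ orthonormal columns of $O$ span a space containing its rows. Then $\sigma_k(M\Gamma)\ge\sigma_k(M)/\zeta$, where $\zeta=1/\sigma_k(O^{\mathrm T}\Gamma)$. Write $\Gamma=G(G^{\mathrm T}G)^{-1/2}$ with $G$ Gaussian. This shows that $\zeta\le\|G\|/\sigma_k(O^{\mathrm T}G)$, so $\mathbb E\zeta\le C\sqrt{d/k}$ by F2 and Cauchy–Schwarz.

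Let $\zeta_j$ be this loss at step $j$. Given all blocks and the earlier mixing matrices, its mean is at most an absolute constant $C_1$ for $j\ge1$, and at most $C_1\sqrt n$ for $j=0$.

*Effect of a block.* Let block $j\ge1$ be good. Choose $T$ with $Z_{j-1}^{\mathrm T}Y_{j-1}T=I$ and $\|T\|=\tau_{j-1}$, and put $\Psi=A_jY_{j-1}T$. Since $Z_{j-1}=A_j^{\mathrm T}R_j$, we have $R_j^{\mathrm T}\Psi=I$. The matrix $I-U_jR_j^{\mathrm T}$ annihilates $U_j$, so
$$\Psi=U_j+(I-U_jR_j^{\mathrm T})E_jY_{j-1}T .$$
Also $W_j^{\mathrm T}\Psi D_j^{-\mathrm T}=I$ and $O_jO_j^{\mathrm T}\Psi=\Psi$. Therefore $O_j^{\mathrm T}\Psi D_j^{-\mathrm T}$ is a right inverse of $Z_j^{\mathrm T}A_j^{\mathrm T}O_j$. By Lemma 3(a), its norm is at most $2/\eta+\kappa\chi_j\tau_{j-1}$.

If block $j$ is not good, then $Z_j=Z_{j-1}$, and the retained columns $Y_{j-1}$ supply a right inverse of norm $\tau_{j-1}$. On $\mathcal Q$, both cases give
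$$\tau_j\le\zeta_j\big(2/\eta+(\kappa+\beta_j)(1+\chi_j)\tau_{j-1}\big). \tag{8}$$
If block $0$ is good, then $\sigma_k(W_0)\ge\eta/2$, so $\tau_0\le2\zeta_0/\eta$.

*Solving the recursion.* On $\mathcal Q\cap\{\beta_0=0\}$, inequality (8) gives $\tau_J\le(2/\eta)\sum_{i=0}^J\Pi_i$, where
$$\Pi_i=\prod_{j\ge i}\zeta_j\cdot\prod_{j>i}(1+\chi_j)\cdot\prod_{j>i}(\kappa+\beta_j).$$
Each product can be bounded using its own order of conditioning. The three means are at most $C_1^{J-i+1}$, $2^{J-i}$, and $(2\delta)^{J-i}$, with an extra factor $\sqrt n$ in the first when $i=0$. Fix $\delta$ so that $4C_1\delta\le1/8$. Hölder's inequality gives
$$\mathbb E\Big(\sum_i\Pi_i\Big)^{1/3}\le\sum_i\mathbb E\,\Pi_i^{1/3}\le C_1^{1/3}\big(2+n^{1/6}2^{-J}\big)\le C .$$
Outside a further event of probability $0.01$, we get $\tau_J\le C/\eta$, with $C$ independent of $C_0$. For large $C_0$, this is at most $\omega/200$.

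Since $Z_J=\hat V$ and $\|EY_J\|\le1$, condition (6) follows. The total failure probability is at most $0.04$.

The signal is singular on any $k+1$ samples, so Weyl's inequality gives $|\hat\mu-\mu|\le1$. Lemmas 1 and 2 now give $\|K-\tilde K\|\le C$.

Finally, let $(V_*,\Lambda_*)$ be the $k$ leading eigenpairs of $K$, and let $\Pi$ project onto the null space of $\tilde K-\hat\mu I$. Then $\Pi V_*(\Lambda_*-\hat\mu I)=\Pi(K-\tilde K)V_*$. Hence $\|\Pi V_*\|\le C/(\omega-2)$. ∎

### B. Computational Complexity

Every stored matrix has at most $n$ rows and $O(k)$ columns. A border costs $O(nk)$ operations, and the end of a block costs $O(nk^2)$. Since $b\ge4k$, the amortized cost is $O(nk)$ per sample. A query costs $O(nk^2)$. Each kernel entry is evaluated once.

### C. Remarks

The algorithm uses only entries of $K$, so it applies unchanged to any kernel. Centering can be postponed until the query: multiplying $K-\tilde K$ on both sides by the centering projector does not increase its norm. No assumption of a constant sample mean is needed.

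The probability in Theorem 1 refers to each fixed query time. We have not optimized the constants or analyzed rounding, and we report no experiments.

## V. Memory Requirement of Incremental KPCA

We now take $k=1$ and let the memory vary.

### A. Upper Bound

*Theorem 2:* Given $n\ge C$ and $\rho\ge C$, there is an algorithm in the border model that stores
$$O\big(n^2e^{-c\rho^4}+n\log^2n\big)$$
numbers and runs in time $n^{O(\log n)}$. On every positive semidefinite input, it returns $\tilde K$ of rank at most one with $0\preceq\tilde K\preceq K$. If $\lambda_1\ge\rho\lambda_2$ and the order is uniformly random, then $\|K-\tilde K\|\le C\lambda_2$ with probability at least $9/10$.

*Proof:* Take $p=\lfloor n/3\rfloor$ and use (4) with $\hat\mu=0$. This gives $0\preceq\tilde K\preceq K$. Normalize $\lambda_2=1$ as before, and let $v$ be the leading eigenvector. By Lemma 2, it suffices that the range of $X$ contain a unit vector with constant correlation with $v$. We give three constructions, run them together, and let $X$ span all their vectors.

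*Case 1: $v$ is spread.* If $\rho\ge C_0(\ln n)^{1/4}$, use Algorithm 1. Otherwise, put
$$J=\big\lfloor\min\{(\rho/C_0)^4,\ \tfrac14\log_2n\}\big\rfloor\ge c\rho^4 .$$
Replace Steps 2 and 3 as follows. Take $Y_0$ to be standard Gaussian with $\ell_0=4+\lceil n16^{-J}\rceil$ columns, and set
$$Y_j=[\,Y_{j-1},\ A_j^{\mathrm T}A_jY_{j-1}\,].$$
The final width is $2^J\ell_0\le6n8^{-J}$, which meets the memory bound.

Run the reference iteration *forward* through blocks $1,\ldots,J$. The $D_j$ are now scalars. At a good block that takes $Z$ to $Z^+$,
$$(I-Z^+\hat V^{\mathrm T})A_j^{\mathrm T}A_j=E_j^{\mathrm T}(I-R_jU_j^{\mathrm T})E_j(I-Z\hat V^{\mathrm T}). \tag{9}$$
To see this, combine the identities
$$(I-Z^+\hat V^{\mathrm T})A_j^{\mathrm T}=E_j^{\mathrm T}(I-R_jU_j^{\mathrm T}),\qquad A_j=W_j\hat V^{\mathrm T}+E_j(I-Z\hat V^{\mathrm T})$$
with $(I-R_jU_j^{\mathrm T})W_j=0$.

Let $M$ be the ordered product of $D_j^{-1}A_j^{\mathrm T}A_j$ over the good blocks. Then $M\hat V=Z$, the final reference vector, and the range of $Y_J$ contains that of $MY_0$.

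Define $\Theta_0=I-\hat V\hat V^{\mathrm T}$. At a good block, put $\Theta_j=D_j^{-1}E_j^{\mathrm T}(I-R_jU_j^{\mathrm T})E_j\Theta_{j-1}$. At any other block, put $\Theta_j=\beta_j\Theta_{j-1}$. On $\mathcal Q$, identity (9) gives $(I-Z\hat V^{\mathrm T})M=\Theta_J$. By (7) and Lemma 3,
$$\mathbb E\|\Theta_J\|_{\mathrm F}^2\le n\big(64/(\eta^4J)+\delta\big)^J\le n16^{-J}.$$

Let $O$ have two orthonormal columns whose span contains $\hat V$ and $M^{\mathrm T}\hat V$. Put
$$g=Y_0(O^{\mathrm T}Y_0)^+O^{\mathrm T}\hat V=\hat V+(I-OO^{\mathrm T})Y_0(O^{\mathrm T}Y_0)^+O^{\mathrm T}\hat V .$$
Then $\hat V^{\mathrm T}Mg=1$. Given the blocks, the matrices $O^{\mathrm T}Y_0$ and $(I-OO^{\mathrm T})Y_0$ are independent. Since $\Theta_J\hat V=0$, F2 gives
$$\mathbb E\|\Theta_Jg\|^2\le n16^{-J}/(\ell_0-3)\le1 .$$
Thus $\|\Theta_Jg\|\le10$ with probability at least $0.99$. If $\mathcal Q$ also holds, then $Y^*=Mg=Z+\Theta_Jg$ satisfies $\|EY^*\|\le3/\eta+10\le\omega/200$, and Lemma 1 applies.

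*Case 2: $v_t^2\ge c_1$ for some $t$.* Here $c_1$ is a small absolute constant. Keep the full column of the sample with the largest diagonal entry seen so far, and include its coordinate vector in the range of $X$. The final such sample $u$ satisfies $\lambda_1v_u^2+1\ge K_{uu}\ge c_1\lambda_1$. Hence $v_u^2\ge c_1/2$.

*Case 3: neither case holds.* The set $L^c$ has at most $h=\lceil1/\nu\rceil=O(\log n)$ elements and carries at least half of $\|v\|^2$. By F1, for small $c_1$, both $\|v_{P\setminus L}\|^2\ge1/24$ and $\|v_Q\|^2\ge1/6$ hold with probability at least $9/10$.

Keep the $10^4nh^2$ entries of largest magnitude in the lower triangle of $K_{PP}$, and let $\hat K$ be the resulting sparse symmetric matrix. Since $\|K\|_{\mathrm F}^2\le n\lambda_1^2$, each omitted entry has magnitude at most $\lambda_1/(100h)$. The quadratic forms of $K_{PP}$ and $\hat K$ therefore differ by at most $\lambda_1/100$ on unit vectors with at most $h$ nonzero entries.

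Find such a vector $y$ maximizing $y^{\mathrm T}\hat Ky$, by enumerating supports. Then $y^{\mathrm T}Ky\ge(1/24-2/100)\lambda_1\ge\lambda_1/50$, so $|v^{\mathrm T}y|\ge1/10$. Append $y$ to $Y_J$. Step 4 produces the vector $x=K_{QP}y$, which satisfies $\|x\|\le\lambda_1$ and $|v^{\mathrm T}x|\ge\lambda_1/60-1\ge\lambda_1/100$. ∎

### B. Lower Bound

Let $\xi\in\mathbb R^n$ be standard Gaussian. Let $W$ be an independent symmetric matrix whose entries on and below the diagonal are independent standard Gaussians. For $\alpha\ge1$, put
$$K=3I+\frac\alpha n\xi\xi^{\mathrm T}+\frac1{\sqrt n}W. \tag{10}$$
The law of $K$ is invariant under permutations of the samples.

*Theorem 3:* Suppose that an algorithm reads the borders of (10) once, keeps at most $s$ bits between samples, where $s\ge n$, and outputs a unit vector $\hat v$. Then
$$\frac1n\,\mathbb E(\hat v^{\mathrm T}\xi)^2\le e^{C\alpha^4}\Big(\frac s{n^2}\Big)^{1/3}.$$

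The proof uses the following lemma, which is proved in the Appendix. The *width* of a symmetric matrix is the difference between its extreme eigenvalues.

*Lemma 4:* Let $x$ have density proportional to $e^{x^{\mathrm T}Tx}$ on a sphere of radius $r$ in $\mathbb R^m$, where $r^2\le2m$ and $T$ has width at most $1/16$. If $H$ has rank at most $q$ and $\|H\|\le1$, then $\ln\mathbb Ee^{\|Hx\|^2/16}\le q/4$.

*Proof of Theorem 3:* Fix the random choices of the algorithm. Split the stream into $J=\lceil C_2\alpha^4\rceil$ nearly equal consecutive blocks, where $C_2$ is a large constant. If the right side of the claim exceeds one, then (3), applied with $\mathcal I\le s$, or the bound $(\hat v^{\mathrm T}\xi)^2\le\|\xi\|^2$, leaves nothing to prove. Taking the final constant $C$ large, we may therefore assume that $n$ is large and $J\le\ln n$. We show that each block multiplies the information about $\xi$ by at most a constant, apart from a small additive term.

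Consider one block, of size $m\in[n/(2J),2n/J]$. Let $x$ be the part of $\xi$ on this block, let $y\in\mathbb R^d$ be the part on earlier blocks, and put $z=(y,x)$. With $\theta=\alpha/\sqrt n$, the new borders are functions of
$$Z=\theta xz^{\mathrm T}+G=[Z_1,Z_2].$$
Here $G=[G_1,G_2]$ is standard Gaussian, $Z_2$ is $m\times m$, and extra independent noise fills the entries above the diagonal.

Let $M$ and $M'$ be the states before and after the block. Then $M'$ is a function of $(M,Z)$, and $(M,y)$ is independent of $(x,G)$. Put $\iota=\mathcal I(y;M)$ and $\iota'=\mathcal I(z;M')$. The choice of $J$ gives
$$\alpha^2\theta^2m\le1,\qquad\theta^2\,\mathbb E\|x\|^2\|z\|^2\le n. \tag{11}$$

*Step 1: coupling the block with pure noise.* By convexity and (11),
$$\mathbb E\,\mathrm{KL}(\mathsf P_{Z|M'}\|\gamma)=\mathcal I(Z;M')+\mathrm{KL}(\mathsf P_Z\|\gamma)\le s+n/2 .$$
Apply F3 for each value of $M'$. From $(Z,M')$ and fresh randomness, we obtain a standard Gaussian matrix $Z'$, independent of $M'$, such that $\Delta=Z-Z'$ satisfies
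$$\mathbb E\|\Delta\|_{\mathrm F}^2\le3s. \tag{12}$$

Let $\Phi=d\mathsf P_Z/d\gamma$. The posterior law $\pi_Z$ of $z$ given $Z$ has density
$$\exp\big(\theta x^{\mathrm T}Zz-\tfrac12\theta^2\|x\|^2\|z\|^2\big)/\Phi(Z)$$
with respect to the prior. The mixture $\bar\pi=\mathbb E[\pi_{Z'}\mid M']$ does not depend on $M'$. Hence $\iota'\le\mathbb E\,\mathrm{KL}(\mathsf P_{z|M'}\|\bar\pi)$. By joint convexity,
$$\begin{aligned}\iota'&\le\mathbb E\,\mathrm{KL}(\mathsf P_{z|M,Z}\|\pi_{Z'})\\&=\mathcal I(z;M\mid Z)+\theta\,\mathbb E\,x^{\mathrm T}\Delta z-\mathbb E\ln\Phi(Z)+\mathbb E\ln\Phi(Z').\end{aligned}$$
The first term is at most $\mathcal I(z,Z;M)=\iota$. Moreover, $\mathbb E\ln\Phi(Z)\ge0$, while $\mathbb E\ln\Phi(Z')\le0$ by Jensen's inequality. Therefore
$$\iota'\le\iota+\theta\,\mathbb E\,x^{\mathrm T}\Delta z. \tag{13}$$

*Step 2: a typical event.* By F2 and chi-square tail bounds, the following all hold except with probability $Ce^{-cm}$:
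$$\|x\|^2\le2m,\qquad\|z\|^2\le2n,\qquad\|G\|,\|Z'\|\le3\sqrt n,\qquad\|G_2\|\le3\sqrt m,$$
$$\|G_1y\|\le2\sqrt m\,\|y\|,\qquad\|G_1G_1^{\mathrm T}-dI\|\le C\sqrt{mn}.$$
On this event, $\|Z\|\le5\sqrt n$ and $\|\Delta\|\le8\sqrt n$. Since $m\ge n/(2\ln n)$, Cauchy–Schwarz shows that the complementary event contributes at most one to each expectation below.

*Step 3: how much of $x$ and $y$ can be predicted.* Let $H$ be any function of $(M,Z,Z')$ with rank at most $q\ge1$ and norm at most one. We claim that
$$\mathbb E\|Hx\|^2\le16\theta^2m\,\iota+5q,\qquad\mathbb E\|Hy\|^2\le C(\iota+\alpha^2q). \tag{14}$$

Put $r=\|x\|$. Given $x$, the observation $Z$ depends on $y$ only through $Z_1^{\mathrm T}x/r=\theta ry+g$, with $g$ standard Gaussian. By F4,
$$\mathcal I(x;M,Z'\mid Z,r)=\mathcal I(x;M\mid Z,r)\le\mathcal I(x,Z;M)=\mathcal I(Z;M\mid x)\le\theta^2m\,\iota. \tag{15}$$
Integrating out $y$ shows that, given $(Z,r)$, the vector $x$ has density proportional to $e^{x^{\mathrm T}Tx}$ on its sphere, where
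$$T=\frac{\theta^2}{2(1+\theta^2r^2)}Z_1Z_1^{\mathrm T}+\frac\theta2(Z_2+Z_2^{\mathrm T}).$$
On the typical event,
$$\|Z_1Z_1^{\mathrm T}-dI\|\le C(\sqrt{mn}+\alpha m+\alpha^2m)\le C\sqrt{mn},\qquad\|Z_2\|\le C\sqrt m .$$
The width of $T$ is then at most $C\alpha^2/\sqrt J\le1/16$, by the choice of $C_2$.

Condition on $(M,Z,Z',r)$. Whenever the hypotheses of Lemma 4 hold, apply F5 with $f=\|Hx\|^2/16$ and reference law $\mathsf P_{x|Z,r}$. Averaging and using (15) proves the first half of (14).

Given $(Z,x)$, the vector $y$ is Gaussian with covariance $\preceq I$ and mean $\bar y=\theta Z_1^{\mathrm T}x/(1+\theta^2r^2)$. Also $\mathcal I(y;M,Z'\mid Z,x)\le\iota$. Thus (3) gives $\mathbb E\|H(y-\bar y)\|^2\le4\iota+2q$.

Now apply the first half of (14) to $HZ_1^{\mathrm T}/(5\sqrt n)$, replaced by zero when $\|Z\|>5\sqrt n$. This gives $\mathbb E\|H\bar y\|^2\le C\alpha^2(\theta^2m\,\iota+q)$. With (11), the second half follows.

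*Step 4: the recursion.* Let $\Delta_q$ be a best rank-$q$ approximation of $\Delta$. Since $\|\Delta-\Delta_q\|\le\|\Delta\|_{\mathrm F}/\sqrt q$, inequalities (11) and (12) give
$$\theta\,\mathbb E|x^{\mathrm T}(\Delta-\Delta_q)z|\le\sqrt{3ns/q}.$$
Let $H_1$ and $H_2$ project onto the column and row spaces of $\Delta_q$. On the typical event,
$$\theta|x^{\mathrm T}\Delta_qz|\le8\alpha\|H_1x\|\|H_2z\|\le4\alpha^2\|H_1x\|^2+4\|H_2z\|^2 .$$
Split $H_2z$ into its $y$ and $x$ parts. By (14) and (11), the right side has mean at most $C(\iota+\alpha^2q)$. Choosing $q=\lceil(ns)^{1/3}\rceil$ in (13) yields
$$\iota'\le C\big(\iota+\alpha^2(ns)^{1/3}\big).$$
The information is initially zero. After $J$ blocks, it is at most $e^{C\alpha^4}(ns)^{1/3}$. Applying (3) to the final state with $H=\hat v^{\mathrm T}$ completes the proof. ∎

*Corollary:* Let $n$ be large, and consider positive semidefinite matrices in the border model with uniformly random order.

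(a) Let $\rho\ge1$. Suppose that whenever $\lambda_1\ge\rho\lambda_2$, an algorithm finds, with probability at least $1/2$, a unit vector whose correlation with the leading eigenvector is at least $1/2$ in absolute value. Then it uses at least $n^2e^{-C\rho^4}-n$ bits.

(b) With $O(n\log^2n)$ stored numbers, one can guarantee $\|K-\tilde K\|\le C(\ln n)^{1/4}\lambda_2$ with probability $9/10$ on every input. For fixed $a\in(0,1)$, no algorithm with $n^{2-a}$ bits can replace this factor by $c(a\ln n)^{1/4}$.

*Proof:* For (a), take $\alpha=100\rho$ in (10). With probability $1-o(1)$, we have $\|W\|\le3\sqrt n$ and $\|\xi\|^2\ge n/2$. Then $K\succeq0$, $\lambda_1\ge50\rho$, and $\lambda_2\le6$. The sine of the angle between $\xi$ and the leading eigenvector is at most $3/47$. By permutation invariance, the assumed guarantee applies and gives $\mathbb E(\hat v^{\mathrm T}\xi)^2\ge cn$. Now use Theorem 3 with $s+n$ in place of $s$.

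For the upper bound in (b), apply Theorem 2 with $\rho=C(\ln n)^{1/4}$. If the input has a smaller ratio, then $\|K-\tilde K\|\le\lambda_1\le\rho\lambda_2$ anyway.

For the lower bound, suppose that $\|K-\tilde K\|\le f\lambda_2$. We may take $\tilde K$ symmetric. Its leading eigenvector satisfies $\hat v^{\mathrm T}K\hat v\ge\lambda_1-2f\lambda_2$. At ratio $\rho=4(f+1)$, its squared correlation with the leading eigenvector of $K$ is therefore at least $1/2$. Part (a) applies. ∎

The signal in (10) is spread with probability $1-o(1)$. Hence the exponent $1/4$ of $\ln n$ in Theorem 1 cannot be lowered either, already for $k=1$.

## VI. Conclusion

For randomly ordered samples, the order of error that [1] obtained for one update can be kept through an entire stream. For the leading component, the memory needed at eigenvalue ratio $\rho$ is $n^2e^{-\Theta(\rho^4)}$, up to word length and a nearly linear additive term. For $k$ spread components, $O(nk)$ memory suffices above the ratio $C(k\log n)^{1/4}$, even with an unknown shift. We have not determined the best dependence on $k$, or the critical ratio when the order is adversarial.

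## Appendix

*Proof of Lemma 2:* The matrix $X^{\mathrm T}V\Lambda V^{\mathrm T}X$ has $k$ eigenvalues of size at least $a^2\omega\ge16$. Write $X_k=XO$. By Weyl's inequality, $\Sigma=X_k^{\mathrm T}HX_k\succeq14I$.

Let $\Pi$ project onto the null space of $V^{\mathrm T}X$. Then $\Pi O\Sigma=\Pi X^{\mathrm T}N'XO$, so $\|\Pi O\|\le1/7$. It follows that $\sigma_k(V^{\mathrm T}X_k)\ge a/2$.

The symmetric matrix $R=H-HX_k\Sigma^{-1}X_k^{\mathrm T}H$ annihilates $X_k$. For a unit vector $w$, put $u=w-X_k(V^{\mathrm T}X_k)^{-1}V^{\mathrm T}w$. Then $V^{\mathrm T}u=0$ and $\|u\|\le3/a$. Since $Hu=N'u$,
$$|w^{\mathrm T}Rw|=|u^{\mathrm T}Ru|\le(2+4/14)\|u\|^2\le21/a^2 .\qquad∎$$

*Proof of Lemma 4:* First let $T$ have width at most $1/8$. Work in its eigenbasis, with eigenvalues $t_i$. By sign symmetry, $\mathbb Exx^{\mathrm T}$ is diagonal.

Apply the rotation field $x_j\partial_i-x_i\partial_j$ to $x_ix_je^{x^{\mathrm T}Tx}$. The result integrates to zero over the sphere, so
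$$\mathbb E(x_i^2-x_j^2)=2(t_i-t_j)\,\mathbb Ex_i^2x_j^2 .$$
Summing over $j$ gives
$$m\,\mathbb Ex_i^2-r^2\le\frac{r^2}4\,\mathbb Ex_i^2\le\frac m2\,\mathbb Ex_i^2 .$$
Hence $\mathbb Exx^{\mathrm T}\preceq4I$.

Now let $T$ have width at most $1/16$. For $0\le u\le1/16$, the preceding bound applies to $T+uH^{\mathrm T}H$. Denoting the corresponding expectation by $\mathbb E_u$, we get
$$\ln\mathbb Ee^{\|Hx\|^2/16}=\int_0^{1/16}\mathbb E_u\|Hx\|^2\,du\le q/4 .\qquad∎$$
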